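# Convergence rates of nonlinear conjugate gradient methods for vector optimization on Riemannian manifolds and the role of the retraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how fast nonlinear conjugate gradient methods for vector optimization converge near a nondegenerate Pareto point. For generic second-order data and an open set of starting points, the Fletcher–Reeves and Dai–Yuan methods converge at the exact sublinear rate $k^{-\alpha}$, with an explicit exponent, although steepest descent converges linearly. Under a definiteness condition, all their infinite runs near the point are sublinear. Moreover, no nonnegative conjugate gradient parameter improves on the order of complexity of steepest descent in the worst case. The obstruction lies in the retraction, even in Euclidean space. We construct a retraction that costs one additional evaluation of the objectives. With it, the same algorithm with restarts attains the Chebyshev rate and converges $(n-m+1)$-step quadratically, for $m$ objectives in dimension $n$.

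**Keywords:** Conjugate gradient method, Vector optimization, Riemannian manifolds, Convergence rate, Retraction

## 1 Introduction

Conjugate gradient methods are preferred to steepest descent because of their speed. On a convex quadratic in $n$ variables with condition number $\kappa$, they terminate in $n$ steps and halve the error in $O(\sqrt\kappa)$ steps, instead of $O(\kappa)$. With restarts, they converge $n$-step quadratically near a nondegenerate minimizer, both in Euclidean space [5] and on Riemannian manifolds [17].

In vector optimization, several objectives are decreased simultaneously with respect to a cone. The steepest descent method is available in this setting [2, 9], and it converges linearly for strongly convex objectives [7]. Lucambio Pérez and Prudente [10] introduced vector conjugate gradient methods, and many further parameters have been proposed, for instance in [8]. Riemannian versions were given by Najafi and Hajarian [13] and, for general cones, by Chen, Fukuda and Sato [4]. Recently, Lucambio Pérez and Prudente [11] showed that the undamped Fletcher–Reeves (FR) and Dai–Yuan (DY) methods can fail under the standard Wolfe conditions, but converge under suitable Wolfe-type conditions. Variants with rescaled objectives appear in [18].

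To our knowledge, it has remained unknown whether vector conjugate gradient methods inherit the speed of the scalar ones. The convergence rate is left as future work in [4]. Here, we obtain three answers near a regular Pareto point.

1. **FR and DY are generically sublinear.** From an open set of starting points, their error has exact order $k^{-\alpha}$. The exponent is explicit and does not depend on which local strong Wolfe steps are taken (Theorem 4.1). Under a definiteness condition, every infinite run is sublinear (Theorem 4.2). This already happens for two quadratics with Hessians $I$ and $2I$.
2. **A different nonnegative parameter does not restore acceleration.** Theorem 4.3 gives lower bounds for all such parameters and all local monotone step sizes. For the quadratic test problem on the sphere used in [4], there are instances in which these bounds hold for arbitrary descent directions and match the order of steepest descent.
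3. **A different retraction does restore it.** With a *balanced* retraction, the restarted algorithm of [4] has the Chebyshev rate and converges $(n-m+1)$-step quadratically, while decreasing all objectives at every step (Theorem 4.5).

The mechanism is as follows. The objectives have different curvatures along the search curve, and the most curved one ends the line search. The other objectives retain negative slopes. The conjugate gradient recursion accumulates these slopes, so that the directions become too long and the steps too short.

Several ingredients have earlier sources. Short steps caused by imbalanced objectives were discussed for steepest descent in [3], and jamming of the scalar FR method was described by Powell [15]. Our normalizations are those of the scalar analyses in [1, 6]. The balanced retraction adapts the second-order correction of constrained optimization [14, Section 15.6] and is related to gradient projection along geodesics [12]. The proof of Theorem 4.5 follows Cohen's idea [5] of comparing a cycle with the linear method.

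The paper is organized as follows. Section 2 fixes the notation. Section 3 recalls the algorithm and derives local estimates. Section 4 contains the convergence rate analysis. Examples are given in Section 5, and Section 6 concludes the paper.

## 2 Preliminaries

Let $\mathcal M$ be an $n$-dimensional Riemannian manifold and let $F\colon\mathcal M\to\mathbb R^m$ be smooth, with $2\le m\le n$. We minimize $F$ with respect to a closed, convex, pointed cone $K$ with nonempty interior. Thus $y\preceq_K y'$ means $y'-y\in K$.

Let $K^*$ be the dual cone and fix $e\in\operatorname{int}K$. Take a compact set $C$ whose convex hull is $\Omega:=\{w\in K^*\mid w^Te=1\}$, and define
$$\varphi(y):=\max\{w^Ty\mid w\in C\}.$$
For $K=\mathbb R^m_+$, the usual choice is the canonical basis for $C$ and $e=(1,\dots,1)^T$, so that $\varphi(y)=\max_i y_i$.

The function $\varphi$ is sublinear, Lipschitz and $K$-monotone, and $\varphi(y)\le0$ if and only if $y\in-K$. Moreover,
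$$\varphi(y+te)=\varphi(y)+t. \tag{1}$$
For $w$ in a compact subset of $\operatorname{int}K^*$, we have uniformly
$$\|y\|=O(w^Ty),\qquad y\in K. \tag{2}$$

A vector $d\in T_x\mathcal M$ is a *$K$-descent direction* if $\varphi(\mathrm DF(x)[d])<0$. The steepest descent direction is
$$v(x):=\arg\min_{d\in T_x\mathcal M}\Big\{\varphi(\mathrm DF(x)[d])+\tfrac12\|d\|^2\Big\},$$
and $x$ is *$K$-critical* if $v(x)=0$.

A *retraction* is a smooth map $R\colon T\mathcal M\to\mathcal M$ with $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. We put
$$\psi_{x,d}(td):=\varphi\big(\mathrm D(F\circ R_x)(td)[d]\big),\qquad B_x[\xi]:=\frac{d^2}{dt^2}F(R_x(t\xi))\Big|_{t=0}.$$
Thus $B_x$ is an $\mathbb R^m$-valued quadratic form. It depends on $R$, even at a $K$-critical point.

We use the classical nondegeneracy condition for a local Pareto optimum; see [16].

**Definition 2.1.** A point $x^*$ is a *regular Pareto point* if the following hold:

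1. $\mathrm DF(x^*)$ has rank $m-1$.
2. $w^{*T}\mathrm DF(x^*)=0$ for some $w^*\in\Omega\cap\operatorname{int}K^*$.
3. The Hessian of $w^{*T}F$ at $x^*$ is positive definite on $\ker\mathrm DF(x^*)$.

Fix a linear map $P\colon\mathbb R^m\to\mathbb R^{m-1}$ with kernel $\mathbb Re$, and set
$$G:=PF,\qquad L_x:=\ker\mathrm DG(x),\qquad N:=n-m+1.$$
In multiobjective optimization, one can take $G=(f_1-f_m,\dots,f_{m-1}-f_m)$.

**Definition 2.2.** The retraction is *balanced* at $x$ if $B_x[\xi]\in\mathbb Re$ for all $\xi\in L_x$.

For one objective, this condition would hold automatically.

From now on, $x^*$ is a fixed regular Pareto point. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. Unless stated otherwise, the implied constants depend only on the problem, the retraction and the line search constants.

## 3 Nonlinear vector Riemannian conjugate gradient method near a regular point

We consider the method of [4]. Its vector transport is the differentiated retraction $\mathcal T^k:=\mathrm DR_{x_k}(t_kd_k)$.

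> **Algorithm 1: Nonlinear vector Riemannian conjugate gradient method (NVRCG)**
>
> Step 0. Choose $x_0\in\mathcal M$ and set $k=0$.
>
> Step 1. Compute $v_k:=v(x_k)$. Stop if $v_k=0$.
>
> Step 2. Set $d_0=v_0$, or $d_k=v_k+\beta_k\mathcal T^{k-1}(d_{k-1})$ if $k\ge1$.
>
> Step 3. Choose $t_k>0$, and set $p_k:=t_kd_k$ and $x_{k+1}=R_{x_k}(p_k)$.
>
> Step 4. Increase $k$ by one and return to Step 1.

Write $\psi_k:=\psi_{x_k,d_k}(0)$. Since $\psi_{x,v(x)}(0)=-\|v(x)\|^2$, the FR, conjugate descent (CD) and DY parameters are
$$\beta^{\rm FR}_{k+1}=\frac{\|v_{k+1}\|^2}{\|v_k\|^2},\qquad \beta^{\rm CD}_{k+1}=\frac{\|v_{k+1}\|^2}{-\psi_k},\qquad \beta^{\rm DY}_{k+1}=\frac{\|v_{k+1}\|^2}{\psi_{x_k,d_k}(t_kd_k)-\psi_k}.$$
For a $K$-descent direction and $0<c_1<c_2<1$, the strong Wolfe conditions are
$$F(x_{k+1})\preceq_K F(x_k)+c_1t_k\psi_ke, \tag{3}$$
$$|\theta_k|\le c_2,\qquad\text{where }\theta_k:=\psi_{x_k,d_k}(t_kd_k)/\psi_k. \tag{4}$$

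We first describe $v$ near $x^*$.

**Lemma 3.1.** *On a neighborhood $\mathcal U_0$ of $x^*$, the map $\mathrm DG(x)$ is onto. There is a smooth map $w\colon\mathcal U_0\to\Omega\cap\operatorname{int}K^*$ with $w(x^*)=w^*$ such that*
$$\langle v(x),d\rangle=-w(x)^T\mathrm DF(x)[d],\qquad \mathrm DF(x)[v(x)]=-\|v(x)\|^2e. \tag{5}$$

**Proof.** The image of $\mathrm DF(x^*)$ is $(w^*)^\perp$, which does not contain $e$. Hence $\mathrm DG(x^*)$ is onto and $L_{x^*}=\ker\mathrm DF(x^*)$.

For nearby $x$, the adjoint $\mathrm DF(x)^*$ is therefore injective on $e^\perp$. Thus $\|\mathrm DF(x)^*w\|$ has a unique minimizer $w(x)$ on the hyperplane $w^Te=1$. This minimizer is smooth in $x$ and equals $w^*$ at $x^*$, so it lies in $\operatorname{int}K^*$.

Put $\bar v=-\mathrm DF(x)^*w(x)$. Optimality of $w(x)$ gives $\mathrm DF(x)[\bar v]\in\mathbb Re$. Multiplying by $w(x)^T$ shows that the coefficient is $-\|\bar v\|^2$. Finally,
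$$\varphi(\mathrm DF(x)[d])+\tfrac12\|d\|^2\ge-\langle\bar v,d\rangle+\tfrac12\|d\|^2\ge-\tfrac12\|\bar v\|^2,$$
with equality at $d=\bar v$. Hence $\bar v=v(x)$. ∎

In particular, $v(x)\in L_x$ and $\dim L_x=N$. Define the self-adjoint operator $H_x$ on $L_x$ by
$$\langle\xi,H_x\xi\rangle=w(x)^TB_x[\xi].$$
The operator $H:=H_{x^*}$ is positive definite and independent of $R$.

Choose a smooth orthonormal frame $E_1,\dots,E_n$ near $x^*$ whose first $N$ fields span $L_x$. We use it to identify $L_x$ with $\mathbb R^N$. For $p\in T_x\mathcal M$, let $\hat p$ be its component in $L_x$, and put $p^\perp=p-\hat p$. On $\mathbb R^N$ we also use the norms
$$\|\xi\|_H^2=\xi^TH\xi,\qquad\|\xi\|_*^2=\xi^TH^{-1}\xi.$$

We call $p\in T_x\mathcal M$ a *monotone step* if $\|p\|\le\rho$ and $F(R_x(p))\preceq_KF(x)$. The radius $\rho$ is fixed by the next lemma. Its purpose is to exclude jumps to distant parts of $\mathcal M$.

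**Lemma 3.2.** *There are $\rho>0$ and a neighborhood $\mathcal U$ of $x^*$ such that, for $x\in\mathcal U$, $v=v(x)$ and every monotone step $p$, we have $\langle v,p\rangle\ge0$ and*
$$\|p\|^2+\|\mathrm DF(x)[p]\|=O(\langle v,p\rangle),\qquad\|p\|=O(\|v\|),\qquad\|p^\perp\|=O(\|v\|\|p\|), \tag{6}$$
$$v(R_x(p))=v-H_x\hat p+O(\|v\|\|p\|), \tag{7}$$
$$F(R_x(p))=F(x)+\mathrm DF(x)[p]+\tfrac12B_x[\hat p]+O(\|v\|\|p\|^2), \tag{8}$$
$$\mathrm D(F\circ R_x)(p)[p]=\mathrm DF(x)[p]+B_x[\hat p]+O(\|v\|\|p\|^2). \tag{9}$$

**Proof.** Take $\mathcal U$ and $\rho$ so small that $R_x(p)\in\mathcal U_0$. Let $y=F(x)-F(R_x(p))\in K$. By (2), (5) and Taylor's formula,
$$\|\mathrm DF(x)[p]\|\le\|y\|+O(\|p\|^2)=O(|\langle v,p\rangle|+\|p\|^2).$$
The same bound holds for $\|p^\perp\|$, because $\mathrm DG(x)$ is uniformly injective on $L_x^\perp$. Therefore
$$0\le w(x)^Ty=\langle v,p\rangle-\tfrac12\hat p^TH_x\hat p+O\big((\|v\|+\|p\|)\|p\|^2\big).$$
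For small $\mathcal U$ and $\rho$, this gives $\langle v,p\rangle\ge c\|p\|^2$ with $c>0$. This proves (6). Then (8) and (9) follow from Taylor's formula.

For (7), fix $x$ and put $f=w(x)^TF$. For $j\le N$ and $x'\in\mathcal U_0$, we have $\mathrm DF(x')[E_j]\in\mathbb Re$. Since $w(x)^Te=w(x')^Te$, (5) gives
$$\langle v(x'),E_j\rangle=-\mathrm Df(x')[E_j].$$
In the chart $R_x$, the field $E_j$ at $p$ equals $E_j(x)+O(\|p\|)$, and
$$\nabla(f\circ R_x)(p)=-v+\nabla^2(f\circ R_x)(0)p+O(\|p\|^2).$$
Hence, for every small $p$,
$$v(R_x(p))=v-H_x\hat p+O(\|p^\perp\|+\|v\|\|p\|+\|p\|^2).$$
Now (7) follows from (6). ∎

The last formula shows that $v\colon\mathcal U\to\mathbb R^N$ is a submersion at $x^*$. Consequently, the nearby $K$-critical points form an $(m-1)$-dimensional manifold of regular Pareto points, and $\|v(x)\|$ is comparable to the distance from it.

If $\operatorname{dist}(x,x^*)\le\delta$, then (6) and (7) give
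$$\|v(R_x(p))\|_*\ge\|v\|_*-(1+O(\delta))\|\hat p\|_H, \tag{10}$$
$$\|v(R_x(p))\|_*^2=\|v\|_*^2-2\langle v,p\rangle+\|\hat p\|_H^2+O(\delta)\|v\|^2. \tag{11}$$

A monotone step along a $K$-descent direction is called *admissible* if it satisfies (4), where we now allow $0\le c_2<1$. Every strong Wolfe step of length at most $\rho$ is admissible. The *exact step* is given by the first positive zero of $t\mapsto\psi_{x,d}(td)$.

**Lemma 3.3.** *After shrinking $\mathcal U$, the following statements hold.*

1. *Along every $K$-descent direction at $x\in\mathcal U$, the exact step exists and is admissible, and an admissible strong Wolfe step exists.*
2. *For every neighborhood $\mathcal U'$ of $x^*$, every sequence of monotone steps that starts sufficiently close to $x^*$ stays in $\mathcal U'$.*

**Proof.** By (6), we may assume that all monotone steps in $\mathcal U$ are shorter than $\rho/2$. While $\psi_{x,d}(td)<0$, the function $F(R_x(td))$ is $K$-decreasing. Hence a first zero is reached with $\|td\|<\rho/2$. The first $t$ with $\psi_{x,d}(td)=c_2\psi_{x,d}(0)$ comes no later. It satisfies (4), and it satisfies (3) by integration.

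For the second statement, let $g(x)=\varphi(F(x)-F(x^*))$. By (6) at $x^*$, the function $g$ is positive on a punctured closed ball around $x^*$, which we take inside $\mathcal U\cap\mathcal U'$. Again by (6), monotone steps from a sufficiently small concentric open ball land in the first ball. Let $c>0$ be the minimum of $g$ between the two balls. Since monotone steps do not increase $g$, the part of the small ball where $g<c$ is invariant. ∎

Next, we put FR and DY into a common form. Whenever these methods are considered, we assume $c_2<1/2$ for FR and $c_2<1$ for DY. Define
$$u_k=\frac{d_k}{\|v_k\|^2},\quad b_k=1\quad\text{for FR};\qquad u_k=\frac{d_k}{|\psi_k|},\quad b_k=1-\theta_k\quad\text{for DY}.$$
Write $p_k=\tau_ku_k$, and set
$$y_k=\mathrm DF(x_k)[u_k],\qquad\Delta_k=\mathrm DF(x_{k+1})[\mathcal T^k(u_k)]-y_k,$$
$$s_k=-\varphi(y_k),\qquad a_k=\varphi(y_k+\Delta_k)-\varphi(y_k).$$

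**Lemma 3.4.** *For admissible steps in $\mathcal U$, until the method stops,*
$$u_{k+1}=\mathcal T^k(u_k)+b_k\frac{v_{k+1}}{\|v_{k+1}\|^2}, \tag{12}$$
$$y_{k+1}=y_k+\Delta_k-b_ke,\qquad\Delta_k=\tau_k\big(B_{x_k}[\hat u_k]+O(\|v_k\|\|u_k\|^2)\big), \tag{13}$$
$$a_k=(1-\theta_k)s_k,\qquad s_{k+1}=s_k-a_k+b_k. \tag{14}$$
*If the whole run lies in $\mathcal U$, then $y_0=-e$ and $a_k,b_k,s_k\asymp1$. In particular, all directions are $K$-descent directions. If the run lies in $\mathcal U$ only eventually, the same bounds hold for large $k$.*

**Proof.** For FR, (12) is immediate. For DY, (1) and (5) give
$$\psi_{k+1}=-\|v_{k+1}\|^2+\beta^{\rm DY}_{k+1}\theta_k\psi_k=-\frac{\|v_{k+1}\|^2}{1-\theta_k}.$$
Thus $\beta^{\rm DY}_{k+1}=\psi_{k+1}/\psi_k$, which proves (12). Equation (13) follows from (5) and (9), and (14) follows from (1).

For DY, $s_k=1$. For FR, $s_{k+1}=1+\theta_ks_k$. The interval $[(1-2c_2)/(1-c_2),\,1/(1-c_2)]$ contains $1$, is invariant under this recursion, and attracts all its solutions. ∎

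With exact steps, $\psi_k=-\|v_k\|^2$ along a run in $\mathcal U$, and FR, CD and DY coincide.

For comparison, we record the local rate of steepest descent. Put
$$\kappa_R:=\frac{\max\{\varphi(B_{x^*}[\xi])\mid\xi\in L_{x^*},\ \|\xi\|=1\}}{\lambda_{\min}(H)},\qquad\kappa:=\frac{\lambda_{\max}(H)}{\lambda_{\min}(H)}\le\kappa_R.$$

**Proposition 3.5.** *Let $\epsilon>0$. If $x_0$ is sufficiently close to $x^*$, $\beta_k=0$ for all $k$, and the steps are admissible, then*
$$\|v_{k+1}\|_*^2\le\Big(1-\frac{1-c_2^2}{\kappa_R}+\epsilon\Big)\|v_k\|_*^2.$$

**Proof.** By Lemma 3.3, the run stays within an arbitrarily small distance $\delta$ of $x^*$. Equations (5) and (9) give
$$t_k=(1-\theta_k+O(\delta))\frac{\|v_k\|^2}{\varphi(B_{x^*}[v_k])}.$$
Since $\varphi(B_{x^*}[v_k])\ge\|v_k\|_H^2$, we obtain
$$2t_k\|v_k\|^2-t_k^2\|v_k\|_H^2\ge(1-\theta_k^2-O(\delta))\frac{\|v_k\|^4}{\varphi(B_{x^*}[v_k])}.$$
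The last fraction is at least $\|v_k\|_*^2/\kappa_R$. Now apply (11). ∎

## 4 Convergence rate analysis

### 4.1 NVRCG method with FR, CD and DY parameters

**Assumption 1.** The smallest eigenvalue of $H$ is simple, and a corresponding unit eigenvector $\xi^*$ satisfies $B_{x^*}[\xi^*]\notin\mathbb Re$.

*Remark.* This assumption is generic. The restriction of $B_{x^*}$ to $L_{x^*}$ can be changed arbitrarily by adding to $F$ a map that vanishes to first order at $x^*$. Among the forms with positive definite $w^*$-component, those violating Assumption 1 form a closed set of measure zero.

Under Assumption 1, the smallest eigenvalue $h(x)$ of $H_x$ is simple near $x^*$. We choose the frame so that $E_1(x)$ is a corresponding eigenvector. Then
$$H_x=h(x)\operatorname{diag}(1,\Lambda(x)),\qquad\Lambda(x)\succ I.$$
Define
$$\mathbf q(x):=B_x[E_1(x)],\qquad q(x):=\varphi(\mathbf q(x)),\qquad \alpha(x):=\frac{h(x)}{q(x)-h(x)}.$$
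The function $w\mapsto w^T\mathbf q(x)$ is not constant on $\Omega$. It takes the value $h(x)$ at the relative interior point $w(x)$. Hence $q(x)>h(x)$, and $\alpha$ is positive and Lipschitz near $x^*$.

**Theorem 4.1.** *Suppose that Assumption 1 holds and $c_2<1/\alpha(x^*)$. There is $\delta_0>0$ with the following property. Let $\operatorname{dist}(x_0,x^*)<\delta_0$, and let $v(x_0)\ne0$ make an angle smaller than $\delta_0$ with the line $\mathbb RE_1(x_0)$.*

*Then every run of the FR or DY method with admissible steps is infinite and converges to a regular Pareto point $x_\infty$. With constants depending on the run,*
$$\|v_k\|\asymp\operatorname{dist}(x_k,x_\infty)\asymp k^{-\alpha(x_\infty)},\qquad\|d_k\|\asymp k^{1-\alpha(x_\infty)},\qquad t_k\asymp k^{-2}. \tag{15}$$
*The same holds for CD with exact steps.*

These starting points form an open set. It has positive lower density at $x^*$, because $v$ is a submersion. If $n=m$, it contains every noncritical point near $x^*$.

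**Proof.** Replacing $E_1$ by $-E_1$ if necessary, write
$$v_k=V_k(1,\zeta_k),\qquad\hat u_k=U_k(1,\eta_k),\qquad X_k=(\zeta_k,\eta_k),$$
with $V_0,U_0>0$ and $\eta_0=\zeta_0$. For a small $\delta>0$, call $k$ *good* if
$$V_j>0,\quad U_j>0,\quad\|X_j\|\le\delta,\quad\operatorname{dist}(x_j,x^*)\le\delta\qquad\text{for all }j\le k.$$
In Steps 1–3, the implied constants are independent of $\delta$, of $k$ and of the chosen steps.

*Step 1: the step length.* Let $k$ be good. Let $\bar x$ be any $K$-critical point within distance $\delta$ of $x^*$, and denote values at $\bar x$ by bars. Put
$$\omega_j=\tau_jU_j^2,\qquad W_k=\sum_{j<k}\omega_j,\qquad S_k=\sum_{j<k}\Delta_j,\qquad A_k=\sum_{j<k}a_j.$$
By Lemma 3.4, $A_k\asymp k$. We measure the errors by
$$\epsilon_j=\|X_j\|+\operatorname{dist}(x_j,\bar x),\qquad\mathcal E_k=\epsilon_k+\frac1{W_k}\sum_{j<k}\omega_j\epsilon_j=O(\delta),$$
where $\mathcal E_0=\epsilon_0$. Since $\|v_j\|=O(\epsilon_j)$, (6) and (13) give
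$$\Delta_j=\omega_j(\bar{\mathbf q}+O(\epsilon_j)),\qquad S_k=W_k(\bar{\mathbf q}+O(\mathcal E_k)).$$
By (13) and $y_0=-e$, we have $y_k-S_k\in\mathbb Re$. Therefore (1) yields
$$a_k=\varphi(S_k+\Delta_k)-\varphi(S_k),\qquad A_k=\varphi(S_k),\qquad y_k=S_k-(A_k+s_k)e.$$
In particular, $A_k=W_k(\bar q+O(\mathcal E_k))$.

For $k\ge1$, choose $w\in C$ with $w^TS_k=\varphi(S_k)$. Then $w^T\bar{\mathbf q}=\bar q+O(\mathcal E_k)$, and $w^T\Delta_k\le a_k\le\varphi(\Delta_k)$. For $k=0$, we have $a_0=\varphi(\Delta_0)$. In both cases,
$$a_k=\omega_k(\bar q+O(\mathcal E_k)),\qquad\text{and hence }\omega_k\asymp1.$$

By (5), $\langle v_k,u_k\rangle=A_k+s_k-w(x_k)^TS_k$. The left-hand side equals $U_kV_k(1+\zeta_k^T\eta_k)$. Since $\bar h/\bar q=\bar\alpha/(1+\bar\alpha)$, it follows that
$$U_kV_k=\Big(s_k+\frac{A_k}{1+\bar\alpha}\Big)(1+O(\mathcal E_k)). \tag{16}$$
Thus the relative step $\gamma_k:=h(x_k)\tau_kU_k/V_k$ satisfies
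$$\gamma_k=\frac{h(x_k)\omega_k}{U_kV_k}=\frac{\bar\alpha a_k}{A_k+(1+\bar\alpha)s_k}(1+O(\mathcal E_k)). \tag{17}$$
Consequently, $\gamma_k\asymp1/(k+1)$ and $\|p_k\|\asymp\gamma_kV_k$. Moreover, $a_k\le(1+c_2)s_k$ and $c_2\alpha(x^*)<1$. Hence, for small $\delta$, all $\gamma_k$ are bounded by a constant smaller than $1$.

*Step 2: the next iterate.* Equation (7) reads
$$v_{k+1}=V_k\big[(1-\gamma_k,\ \zeta_k-\gamma_k\Lambda(x_k)\eta_k)+O(\gamma_kV_k)\big].$$
In particular,
$$V_{k+1}=V_k(1-\gamma_k+O(\gamma_kV_k))\in(0,V_k),\qquad\|p_k\|\asymp V_k-V_{k+1}. \tag{18}$$
In the frame, $\mathcal T^k(u_k)=u_k+O(\|p_k\|\|u_k\|)$. Put $\mu_k=b_kV_{k+1}/(U_k\|v_{k+1}\|^2)>0$. Then (12) reads
$$\hat u_{k+1}=U_k\big[(1+\mu_k,\ \eta_k+\mu_k\zeta_{k+1})+O(\gamma_kV_k)\big].$$
Hence $U_{k+1}>0$, and
$$\begin{aligned}
\zeta_{k+1}&=\zeta_k+\frac{\gamma_k}{1-\gamma_k}(\zeta_k-\Lambda(x_k)\eta_k)+O(\gamma_kV_k),\\
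\eta_{k+1}&=\eta_k+\frac{\mu_k}{1+\mu_k}(\zeta_{k+1}-\eta_k)+O(\gamma_kV_k).
\end{aligned} \tag{19}$$
In particular, $\|X_{k+1}\|=O(\|X_k\|+V_k)$.

*Step 3: all indices are good.* Take $\bar x=x^*$, and write $\alpha=\alpha(x^*)$ and $\Lambda=\Lambda(x^*)$. For good $k\ge1$, (16)–(18) give
$$\frac{\gamma_k}{1-\gamma_k}=\frac{\alpha a_k}{A_k}\big(1+O(\delta+k^{-1})\big),\qquad\frac{\mu_k}{1+\mu_k}=\frac{(1+\alpha)b_k}{A_k}\big(1+O(\delta+k^{-1})\big).$$
Define
$$Z_1=\alpha\begin{pmatrix}I&-\Lambda\\0&0\end{pmatrix},\qquad Z_2=(1+\alpha)\begin{pmatrix}0&0\\I&-I\end{pmatrix},\qquad r_k=\frac{(\delta+k^{-1})\|X_k\|+V_k}{k}.$$
Then (19) becomes
$$X_{k+1}=X_k+A_k^{-1}(a_kZ_1+b_kZ_2)X_k+O(r_k).$$

The difference $b_k-a_k=s_{k+1}-s_k$ can be removed by the substitution $Y_k=(I-s_kA_k^{-1}Z_2)X_k$. Indeed, $X_{k+1}/A_{k+1}=X_k/A_k+O(r_k)$, so that
$$Y_{k+1}=\Big(I+\frac{a_k}{A_k}Z\Big)Y_k+O(r_k),\qquad Z:=Z_1+Z_2.$$
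Diagonalizing $\Lambda$ splits $Z$ into $2\times2$ blocks. The block of an eigenvalue $\lambda>1$ has trace $-1$ and determinant $\alpha(1+\alpha)(\lambda-1)>0$. All eigenvalues of $Z$ therefore have negative real parts. By Lyapunov's theorem, there is a norm $|\cdot|$ in which $|I+tZ|\le1-c't$ for some $c'>0$ and all small $t\ge0$.

Now fix $\delta$ small and $k_0$ large. There are constants $c\in(0,1)$ and $\Gamma>0$ such that $|Y_k|\asymp\|X_k\|$ for $k\ge k_0$, and
$$|Y_{k+1}|\le\Big(1-\frac ck\Big)|Y_k|+\frac{\Gamma V_k}k\qquad\text{for all good }k\ge k_0. \tag{20}$$
Since $V_k\le V_0$, this gives $|Y_{k+1}|\le\max\{|Y_{k_0}|,\Gamma V_0/c\}$. For the first $k_0$ steps, we use the last estimate of Step 2. Summing the step lengths by (18), we conclude that
$$\|X_{k+1}\|+\operatorname{dist}(x_{k+1},x_0)\le\Gamma'(\|X_0\|+V_0)$$
for every good $k$, where $\Gamma'$ is independent of $k$ and of the run. If $\delta_0$ is small enough, then $k+1$ is good. By induction, all indices are good.

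*Step 4: the exact rate.* By (18), $V_k$ decays at least like a negative power of $k$. Also by (18), $x_k$ converges to a $K$-critical point $x_\infty$, and $\operatorname{dist}(x_k,x_\infty)=O(V_k)$. The reverse bound holds because $v$ is Lipschitz. Inequality (20) now gives $\|X_k\|+V_k=O(k^{-\nu})$ for some $\nu\in(0,1)$.

Apply Step 1 with $\bar x=x_\infty$. Since $\omega_j\asymp1$, we have $\mathcal E_k=O(k^{-\nu})$. Equations (17) and (18) yield
$$\log\frac{V_{k+1}}{V_k}=-\bar\alpha\frac{a_k}{A_k}+O(k^{-1-\nu})=-\bar\alpha\log\frac{A_{k+1}}{A_k}+O(k^{-1-\nu}).$$
Thus $V_kA_k^{\bar\alpha}$ has a positive limit, and $V_k\asymp k^{-\bar\alpha}$. Finally, $\|d_k\|\asymp V_k^2U_k\asymp kV_k$ and $\|p_k\|\asymp V_k/k$. This proves (15). ∎

*Remark.* If $R$ is not balanced at $x^*$, then Assumption 1 holds for some Riemannian metric. Indeed, $B_{x^*}$, $w^*$ and $L_{x^*}$ do not depend on the metric. Choose a basis of $L_{x^*}$ that is orthonormal for $w^{*T}B_{x^*}$ and whose first vector $\xi$ satisfies $B_{x^*}[\xi]\notin\mathbb Re$. Then declare this basis orthogonal, with lengths $2,1,\dots,1$.

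Under the next assumption, no restriction on the initial direction is needed.

**Assumption 2.** There is $\tilde w\in K^*$ such that the self-adjoint operator $\tilde H$ on $L_{x^*}$ given by $\xi^T\tilde H\xi=\tilde w^TB_{x^*}[\xi]$ satisfies $\tilde H\succ H$.

We denote the extreme eigenvalues of $H^{-1}\tilde H$ by $\chi_-$ and $\chi_+$, so that $1<\chi_-\le\chi_+$.

**Theorem 4.2.** *Suppose that Assumption 2 holds with $\tilde w\in\Omega$, and let $\alpha'>1/(\chi_--1)$. There is a neighborhood $\mathcal U'$ of $x^*$ with the following property. If an infinite run of FR or DY eventually lies in $\mathcal U'$ and takes admissible steps there, then $\|v_k\|\ge ck^{-\alpha'}$ for some $c>0$ and all $k\ge1$.*

**Proof.** Let $\mathcal U'$ be a ball of small radius $\delta$. We discard finitely many iterations, so that (12)–(14) and $a_k,b_k,s_k\asymp1$ hold throughout. In this proof, put $\omega_k=\tau_k\|\hat u_k\|_H^2$ and $W_k=\sum_{j<k}\omega_j$. By (13), $\|\Delta_k\|=O(\omega_k)$ and
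$$w^{*T}\Delta_k=(1+O(\delta))\omega_k,\qquad(\tilde w-w^*)^T\Delta_k\ge(\chi_--1-O(\delta))\omega_k.$$
Since $a_k\le\varphi(\Delta_k)$, the numbers $\omega_k$ are bounded away from zero. Summing (13) and using $w^{*T}y_k<0$ gives $W_k=O(k)$. Hence $W_k\asymp k$.

Consider the identity
$$-w^{*T}y_k=w^{*T}\Delta_k+(\tilde w-w^*)^T(y_k+\Delta_k)-\tilde w^T(y_k+\Delta_k).$$
Because $(\tilde w-w^*)^Te=0$, the middle term equals a constant plus $\sum_{j\le k}(\tilde w-w^*)^T\Delta_j$. The last term is at least $-\varphi(y_k+\Delta_k)\ge-c_2s_k$.

By (2) and (5), $\langle v_k,u_k\rangle=-(1+O(\delta))w^{*T}y_k$. Therefore, for large $k$,
$$\|v_k\|_*\|\hat u_k\|_H\ge\langle v_k,u_k\rangle\ge(1-O(\delta))\big(\omega_k+(\chi_--1)W_{k+1}\big).$$
Now $\|\hat p_k\|_H=\omega_k/\|\hat u_k\|_H$ and $\omega_k\le W_{k+1}$. For small $\delta$, inequality (10) gives
$$\frac{\|v_{k+1}\|_*}{\|v_k\|_*}\ge1-\frac{\omega_k}{\omega_k+W_{k+1}/\alpha'}\ge\exp\Big(-\frac{\alpha'\omega_k}{W_{k+1}}\Big)\ge\Big(\frac{W_k}{W_{k+1}}\Big)^{\alpha'}.$$
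Multiplying these inequalities proves the theorem. ∎

When $n=m$, the best choice of $\tilde w$ gives $1/(\chi_--1)=\alpha(x^*)$. By Theorem 4.1, the exponent cannot then be improved.

### 4.2 NVRCG method with arbitrary nonnegative parameters

The next result covers CD, damped FR and DY, and the truncated Polak–Ribière–Polyak, Hestenes–Stiefel and Liu–Storey parameters. It also covers the hybrids of [4] and arbitrary restarts. The parameters and steps may be chosen with full knowledge of $F$.

**Theorem 4.3.** *Suppose that Assumption 2 holds. Consider an iteration $x_{k+1}=R_{x_k}(t_kd_k)$ with $t_k>0$ and monotone steps, in either of the following cases:*

- *(a) $\tilde w\in\Omega$, and the directions come from Algorithm 1 with arbitrary $\beta_k\ge0$;*
- *(b) $w^*-\tilde w\in K^*$, and the $d_k$ are arbitrary $K$-descent directions.*

*Put $\vartheta=2$, or $\vartheta=1+c_2$ if the steps are admissible. For every $\epsilon>0$, the following statements hold when $x_0$ is sufficiently close to $x^*$.*

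1. *For every $k$, we have $\|v_{k+1}\|_*\ge(1-\vartheta/\chi_--\epsilon)\|v_k\|_*$.*
2. *Let $\tilde Hz=\chi_+Hz$ and $\|z\|_H=1$. If $|z^Tv_0|>0.95\|v_0\|_*$, then $\|v_k\|_*>\frac12\|v_0\|_*$ for all $k<(\chi_+-1)/5$.*

*In particular, exact steps from a noncritical point near $x^*$ give neither finite termination nor superlinear convergence.*

**Proof.** By Lemma 3.3, the run stays within an arbitrarily small distance $\delta$ of $x^*$. We claim that
$$(\tilde w-w^*)^T\mathrm DF(x_k)[d_k]\ge0\qquad\text{for all }k.$$
In case (b), this holds because $\mathrm DF(x_k)[d_k]\in-K$. In case (a), (5) shows that $v_k$ contributes zero to this quantity. By (9) and $\tilde H\succ H$, transporting $d_k$ increases it. Since $\beta_{k+1}\ge0$, the claim follows by induction.

Put $y=\mathrm DF(x_k)[p_k]$ and $y^+=\mathrm D(F\circ R_{x_k})(p_k)[p_k]$. Monotonicity and (8) give
$$\hat p_k^T\tilde H\hat p_k\le-2\tilde w^Ty+O(\delta)\|p_k\|^2.$$
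For an admissible step, we also have
$$\tilde w^Ty^+\le(\tilde w^Te)\varphi(y^+)\le-c_2(\tilde w^Te)\varphi(y)\le-c_2\tilde w^Ty.$$
By (9), the factor $2$ can then be replaced by $1+c_2$.

By the claim, (5) and (6), we have $-\tilde w^Ty\le-w^{*T}y=(1+O(\delta))\langle v_k,p_k\rangle$. Hence
$$\hat p_k^T\tilde H\hat p_k\le(\vartheta+O(\delta))\langle v_k,p_k\rangle. \tag{21}$$
It follows that $\chi_-\|\hat p_k\|_H\le(\vartheta+O(\delta))\|v_k\|_*$. Together with (10), this proves the first statement.

For the second statement, let $k<(\chi_+-1)/5$. This is a bounded number of steps, so $\|v_j\|=O(\|v_0\|)$ for $j\le k$. Expand $\hat p_j$ in an $H$-orthonormal eigenbasis of $H^{-1}\tilde H$ containing $z$. Using (11) and (21), we find
$$(\chi_+-1)(z^TH\hat p_j)^2\le\hat p_j^T(\tilde H-H)\hat p_j\le\|v_j\|_*^2-\|v_{j+1}\|_*^2+O(\delta)\|v_0\|^2.$$
Summing over $j<k$, and using (7) and the Cauchy–Schwarz inequality, gives
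$$|z^T(v_0-v_k)|\le\Big(\sqrt{\frac k{\chi_+-1}}+O(\delta)\Big)\|v_0\|_*\le0.45\|v_0\|_*$$
for small $\delta$, because $5^{-1/2}<0.45$. Thus $\|v_k\|_*\ge|z^Tv_k|>\frac12\|v_0\|_*$. ∎

### 4.3 NVRCG method with a balanced retraction

In case (b) of Theorem 4.3, no choice of descent directions avoids the lower bounds. We therefore change the search curve.

**Proposition 4.4.** *Let $R$ be any retraction, and let $J(x)\colon\mathbb R^{m-1}\to T_x\mathcal M$ be linear and smooth in $x$. Then*
$$\tilde R_x(\xi):=R_x\Big(\xi-J(x)\big[G(R_x(\xi))-G(x)-\mathrm DG(x)[\xi]\big]\Big) \tag{22}$$
*is a retraction. It is balanced at every $x$ where $\mathrm DG(x)J(x)=I$.*

**Proof.** Denote the expression in square brackets by $r(\xi)$. It is smooth and of order $\|\xi\|^2$, so $\tilde R$ is a retraction. If $\mathrm DG(x)J(x)=I$, then
$$G(\tilde R_x(\xi))-G(x)-\mathrm DG(x)[\xi]=r(\xi-J(x)r(\xi))-r(\xi)=O(\|\xi\|^3).$$
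Thus the second derivative of $F\circ\tilde R_x$ at $0$ takes its values in $\ker P=\mathbb Re$. ∎

For $J$, one can take the pseudoinverse $\mathrm DG^*(\mathrm DG\,\mathrm DG^*)^{-1}$, multiplied by a smooth cutoff of $\det(\mathrm DG\,\mathrm DG^*)$. This defines $\tilde R$ on all of $T\mathcal M$, and it is balanced wherever the cutoff equals one.

Each evaluation of (22) needs one additional evaluation of $F$ and of $R$. Each iteration needs the factorization of a matrix of order $m-1$. The associated vector transport uses only first derivatives.

**Theorem 4.5.** *Suppose that the retraction is balanced near $x^*$. Fix $\ell\ge1$, $\bar c\ge0$ and $\epsilon>0$. Run FR or DY with a restart $d_k=v_k$ every $\ell$ iterations. Use admissible steps with $|\theta_k|\le\bar c\|v_k\|$, for example exact steps. If $x_0$ is sufficiently close to $x^*$, then, until the method stops,*
$$\|v_{(j+1)\ell}\|_*\le\Big[2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^\ell+\epsilon\Big]\|v_{j\ell}\|_*. \tag{23}$$
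*If $\ell\ge n-m+1$, then the iterates reach or converge to a regular Pareto point $x_\infty$, and*
$$\operatorname{dist}(x_{(j+1)\ell},x_\infty)=O\big(\operatorname{dist}(x_{j\ell},x_\infty)^2\big). \tag{24}$$

**Proof.** By Lemma 3.3, every cycle starts close to $x^*$, so it suffices to study the first one. Put $\varepsilon=\|v_0\|$ and $H_0=H_{x_0}$. The constants may now depend on $\ell$ and $\bar c$.

By (6) and (7), $\|p_k\|+\|v_{k+1}\|=O(\|v_k\|)$. Hence $\|v_k\|$, $\operatorname{dist}(x_k,x_0)$ and $\theta_k$ are $O(\varepsilon)$ throughout the cycle. By (14), each of $a_k,b_k,s_k$ equals $1+O(\varepsilon)$.

Put $g_k=\|v_k\|^2\hat u_k$, where $u_\ell$ denotes the vector (12) before the restart. Equation (12) gives
$$\|u_{k+1}\|\|v_{k+1}\|=O(\|u_k\|\|v_k\|+1).$$
Also, $\|\hat u_k\|\|v_k\|\ge\langle v_k,u_k\rangle\ge s_k$. Consequently, $\|g_k\|\asymp\|v_k\|$.

Since the retraction is balanced, $B_x[\xi]=(\xi^TH_x\xi)e$ on $L_x$. Thus
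$$\Delta_k=\tau_k(\hat u_k^TH_0\hat u_k)(e+O(\varepsilon)).$$
By (1) and $a_k=1+O(\varepsilon)$, we get $\tau_k\hat u_k^TH_0\hat u_k=1+O(\varepsilon)$. Equations (7) and (12) then give
$$(v_{k+1},g_{k+1})=\Phi(v_k,g_k)+O(\varepsilon^2),$$
where $\Phi(v,g)=(v^+,g^+)$ is one iteration of the linear conjugate gradient method:
$$v^+=v-\frac{\|v\|^2}{g^TH_0g}H_0g,\qquad g^+=v^++\frac{\|v^+\|^2}{\|v\|^2}g,\qquad\Phi(0,0)=(0,0).$$

Let $(\bar v_k,\bar g_k)=\Phi^k(v_0,v_0)$. Orthogonality of $\bar v_k$ and $\bar g_{k-1}$ gives $\|\bar g_k\|\ge\|\bar v_k\|$. Conjugacy of successive directions gives $\bar g_k^TH_0\bar g_k\le\bar v_k^TH_0\bar v_k$. Both sequences therefore lie in a fixed closed cone
$$\{(v,g)\mid\Gamma^{-1}\|v\|\le\|g\|\le\Gamma\|v\|\}.$$
The map $\Phi$ is positively homogeneous of degree one. It is smooth near the intersection of this cone with the unit sphere, which is compact. Hence $\Phi$ is Lipschitz on the cone, uniformly for $H_0$ near $H$. By induction,
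$$v_\ell=\bar v_\ell+O(\varepsilon^2).$$

For the linear method [14, Section 5.1], $\bar v_\ell=0$ if $\ell\ge N$, and
$$\|\bar v_\ell\|_{H_0^{-1}}\le2\Big(\frac{\sqrt{\kappa_0}-1}{\sqrt{\kappa_0}+1}\Big)^\ell\|v_0\|_{H_0^{-1}},$$
where $\kappa_0$ is the condition number of $H_0$. Since $H_0\to H$ and $\varepsilon\to0$ as $x_0\to x^*$, this proves (23).

If $\ell\ge N$, we obtain $\|v_{(j+1)\ell}\|=O(\|v_{j\ell}\|^2)$. The steps of the $j$th cycle have total length $O(\|v_{j\ell}\|)$. Hence the iterates converge, and $\operatorname{dist}(x_{j\ell},x_\infty)\asymp\|v_{j\ell}\|$. This proves (24). ∎

*Remark.* By (8), the steps in Theorem 4.5 also satisfy (3) near $x^*$ whenever $c_1<1/2$. The usual globalization by restarts remains valid for (22). Indeed, on a compact level set, smoothness implies that a Wolfe step along $v_k$ has length at least a constant times $\min\{1,\|v_k\|\}$. Condition (3) then forces $v_k\to0$ along the restart indices.

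## 5 Examples

In this section, $K=\mathbb R^2_+$ and $C$ is the canonical basis.

**Example 5.1.** Let $\mathcal M=\mathbb R^n$ and $R_x(\xi)=x+\xi$. Let $f_1$ and $f_2$ be smooth and strongly convex, with $\nabla^2f_1\succ\nabla^2f_2$. If $\nabla^2f_2$ is bounded, this inequality can always be arranged by changing the unit of $f_1$.

Every Pareto point other than the two minimizers is regular and satisfies Assumption 2 with $\tilde w=(1,0)^T$. By Theorem 4.2, no infinite FR or DY run with strong Wolfe steps converges linearly to such a point.

For instance, take $n=2$, $a\ne0$ and
$$f_1(x)=\|x-a\|^2,\qquad f_2(x)=\tfrac12\|x+2a\|^2.$$
Each objective alone is minimized by one exact step. At $x^*=0$, we have $w^*=(\frac12,\frac12)^T$, $h=\frac32$ and $q=2$, so that $\alpha(x^*)=3$. If $c_2<1/3$, every noncritical starting point near $0$ gives the power law (15), with an exponent close to $3$.

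**Example 5.2.** As in the second experiment of [4], let $f_i(x)=x^TQ_ix$ on the unit sphere $\mathcal S^n$. We use the retraction $R_x(\xi)=(x+\xi)/\|x+\xi\|$. Let $\Sigma$ be a diagonal matrix of order $n-1$, with largest entry $1$ and simple smallest entry $1/\kappa>0$. Take
$$Q_1=\begin{pmatrix}0&1&0\\1&1&0\\0&0&\Sigma+3I\end{pmatrix},\qquad Q_2=\begin{pmatrix}0&-1&0\\-1&1&0\\0&0&\Sigma-3I\end{pmatrix}.$$
The point $x^*=(1,0,\dots,0)^T$ minimizes $f_1+f_2$, so it is globally Pareto optimal. The two gradients there are opposite and have equal length. The space $L_{x^*}$ consists of the last $n-1$ coordinates, and on it
$$B_{x^*}[\xi]=2\big(\xi^T(\Sigma+3I)\xi,\ \xi^T(\Sigma-3I)\xi\big)^T.$$
Hence $w^*=(\frac12,\frac12)^T$, $H=2\Sigma$, $\kappa_R=4\kappa$ and $\alpha(x^*)=1/(3\kappa)$.

The choice $\tilde w=(1,0)^T$ gives $\chi_-=4$. The choice $\tilde w=(\frac12,0)^T$ falls under case (b) of Theorem 4.3 and gives $\chi_+=(1+3\kappa)/2\ge1+\kappa$. Our results therefore give the following behavior near $x^*$.

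| Method | Retraction | Behavior of the error |
|---|---|---|
| Steepest descent | standard | Halved every $O(\kappa)$ steps |
| FR or DY, open set of starting points | standard | Exact order $k^{-\alpha}$, with $\alpha$ close to $1/(3\kappa)$ |
| FR or DY, every infinite run | standard | At least $ck^{-1/3-\epsilon}$ |
| Any descent directions, open set of starting points | standard | At least $\kappa/5$ steps needed to halve it |
| FR or DY, restart period $\lceil\sqrt\kappa\rceil$ | (22) | Halved in every cycle |
| FR or DY, restart period $n-1$ | (22) | Squared, up to a constant, in every cycle |

The last two rows use the line search of Theorem 4.5.

In the second row, $\alpha<1/2$, so (15) gives $\sum_k\|d_k\|^{-2}<\infty$. Thus the hypothesis $\sum_k\|d_k\|^{-2}=\infty$ in the convergence theorems of [4] fails on an open set of starting points, although the iterates converge. Also, since $t_k\asymp k^{-2}$, a stopping test based on small step sizes can be met long before $\|v_k\|$ has decreased appreciably.

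## 6 Conclusion and future work

In this paper, we showed that the local speed of vector conjugate gradient methods depends on how the curvatures of the objectives differ along the retraction. Generically, this difference makes FR and DY converge at an explicit power rate from an open set of starting points. In the worst case, it prevents every nonnegative parameter from accelerating steepest descent. A second-order correction of the retraction removes the difference and restores the classical local rates.

Our results are local. They concern Pareto points whose multiplier is interior to $K^*$, with $C$ normalized as in Section 2. Multipliers on the boundary of $K^*$ remain to be studied. It is also open which starting points lead to sublinear convergence when Assumption 2 fails, and whether negative parameters can accelerate the method on convex problems without a change of retraction.
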